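\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Robustness Bounds for Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellet and Habrard proved that a $(K,\epsilon)$-robust metric learning algorithm with loss in $[0,B]$, trained on all pairs of $n$ examples, has generalization gap at most $\epsilon+2B\sqrt{(2K\ln 2+2\ln(1/\delta))/n}$. In this paper, we determine the optimal form of this theorem. We first remove the assumption that all pairs are used: for every fixed weighted set of pairs, triplets or $m$-tuples, we give an explicit bound together with a lower bound that matches it up to a factor depending only on $m$. In particular, order $nK$ pairs are necessary and sufficient for the rate $\sqrt{K/n}$. When all pairs are used, we further show that the factor multiplying $B$ can be replaced by $\sqrt{(K-1)/(\pi n)}+\sqrt{27\ln(2/\delta)/(32n)}$ plus an explicit $O(1/n)$ term, and that both constants are optimal. For $m$-tuples, we give a bound that does not involve $K$, grows like $\sqrt m$, and has the exact leading term for every distribution of the examples over the cells.
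\end{abstract}

\section{Introduction}

A metric learning algorithm fits a distance or a similarity to constraints on pairs, triplets or longer tuples of examples. These constraints share examples and are therefore dependent, which complicates the study of generalization. Bellet and Habrard \cite{BH} addressed this difficulty with the algorithmic robustness of Xu and Mannor \cite{XM}: the example space is cut into $K$ cells, and the loss of a training pair must change little when its elements move inside their cells. Their main theorem bounds the generalization gap of every such algorithm.

Later work on robustness has concentrated on losses of a single example. Kawaguchi et al.\ \cite{KDLH} replaced $K$ by the number of occupied cells times $\ln K$, and Than et al.\ \cite{TPV} replaced the robustness level by local averages. The empirical total variation bound of Cohen et al.\ \cite{CKW} can be used to remove $K$ entirely. The underlying concentration estimates can be carried over to tuples one coordinate at a time, as in \cite{BH}. This has two drawbacks. It loses constants, and a factor up to order $\sqrt m$ for $m$-tuples. More seriously, it requires all $n^m$ tuples, whereas practical methods use few of them. The pseudo-robustness theorem of \cite{BH} does not fill this gap, since it becomes trivial when only $o(n^2)$ pairs are robust.

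In this paper, we work directly with the distribution of tuples of cells. For an arbitrary set of constraints, we identify the best bound that robustness can give, up to a factor depending only on $m$, for all $n$, all $K\ge2$ and all confidence levels $\delta\le1/6$ (Theorems~\ref{th:design} and~\ref{th:designlow}). For the complete set of constraints, we obtain the optimal constants and a data-dependent bound under exactly the hypotheses of \cite{BH} (Theorems~\ref{th:full} and~\ref{th:fulllow}).

Section~\ref{prelim} fixes notation and recalls the known bounds. The new bounds are proved in Section~\ref{robustsec} and their optimality in Section~\ref{nessec}. Section~\ref{exsec} evaluates them on common constraint sets. Section~\ref{disc} compares them with earlier work, and Section~\ref{conclu} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notations}

The sample $\mathbf s=(s_1,\dots,s_n)$ is drawn IID from a distribution $\mu$ on $\mathcal Z$. A metric $f$ has loss $l(f,z)\in[0,B]$ on a tuple $z\in\mathcal Z^m$, with $m=2$ for pairs and $m=3$ for triplets. As in \cite{BH}, a metric may be any distance or similarity function. All maps are assumed measurable, and $[n]=\{1,\dots,n\}$.

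A \emph{design} is a probability vector $w$ on $[n]^m$, which selects and weights the training tuples $s_t=(s_{t_1},\dots,s_{t_m})$. Unless stated otherwise, it does not depend on $\mathbf s$. The \emph{complete design} is $w_t=n^{-m}$. The true and empirical losses are
\[
\mathcal L(f)=\E_{z\sim\mu^{\otimes m}}\,l(f,z),\qquad l_w(f)=\sum_t w_t\,l(f,s_t).
\]
For an algorithm with output $\mathcal A_{\mathbf s}$, we write $\gap=|\mathcal L(\mathcal A_{\mathbf s})-l_w(\mathcal A_{\mathbf s})|$.

Given a partition $C_1,\dots,C_K$ of $\mathcal Z$, let $Z_i\in[K]$ be the cell of $s_i$ and $Z_t=(Z_{t_1},\dots,Z_{t_m})$. Let $p_k=\mu(C_k)$, let $\hat p$ be the empirical distribution of the $Z_i$, and let $T$ be the number of occupied cells. For probability vectors, $\TV(p,r)=\frac12\|p-r\|_1$ and $h(p,r)=\sum_k(\sqrt{p_k}-\sqrt{r_k})^2$. We set
\[
q=p^{\otimes m},\qquad P_w(c)=\sum_t w_t\one\{Z_t=c\}\quad(c\in[K]^m),\qquad D_w=\TV(P_w,q).
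\]
For the complete design, $P_w=\hat p^{\otimes m}$ and we write $D$ for $D_w$.

\subsection{Known Robustness Bounds}

For the complete design with $m=2$, Theorem~1 of \cite{BH} states that a $(K,\epsilon(\cdot))$-robust algorithm satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:BH}
\gap\le\epsilon(\mathbf s)+2B\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.
\end{equation}
For triplets, the factor $2B$ becomes $3B$. For $m=1$, Theorem~1 of \cite{KDLH} has a remainder of order $\sqrt{T\ln(2K/\delta)/n}$. Finally, Theorem~2.1 of \cite{CKW} and the inequality $D\le m\,\TV(\hat p,p)$ give, with probability at least $1-\delta$,
\begin{equation}\label{eq:CKW}
D\le m\sum_k\sqrt{\frac{\hat p_k}{n}}+3m\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{equation}

\section{Robustness and Generalization for Arbitrary Designs}\label{robustsec}

The following definition is that of \cite{BH} when $m=2$ and the design is complete. It only involves the tuples that are used.

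\begin{definition}
An algorithm is $(K,\epsilon(\cdot))$-robust for the design $w$ if there is a partition of $\mathcal Z$ into $K$ cells such that
\begin{equation}\label{eq:rob}
|l(\mathcal A_{\mathbf s},s_t)-l(\mathcal A_{\mathbf s},z)|\le\epsilon(\mathbf s)
\end{equation}
for every sample $\mathbf s$, every $t$ with $w_t>0$, and every $z\in\mathcal Z^m$ with $z_j$ in the cell of $s_{t_j}$ for all $j$.
\end{definition}

As in \cite{XM,BH}, robustness reduces the problem to the cells.

\begin{lemma}\label{lem:red}
A $(K,\epsilon(\cdot))$-robust algorithm satisfies $\gap\le\epsilon(\mathbf s)+BD_w$.
\end{lemma}
\begin{proof}
Let $a(c)$ and $b(c)$ be the conditional true loss and the $w$-weighted average training loss of $\mathcal A_{\mathbf s}$ on $C_{c_1}\times\dots\times C_{c_m}$, set to $0$ when undefined. With $\omega=\min(q,P_w)$,
\[
\mathcal L-l_w=\sum_c\omega(a-b)+\sum_c(q-\omega)a-\sum_c(P_w-\omega)b.
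\]
By \eqref{eq:rob}, $|a-b|\le\epsilon(\mathbf s)$ wherever $\omega>0$. The last two sums both lie in $[0,BD_w]$.
\end{proof}

\subsection{Generalization from all tuples}

Two quantities govern the complete design. For $c\in[K]^m$, let $n_k(c)$ be the number of coordinates equal to $k$. For a probability vector $r$, define
\[
\sigma_r(c)^2=\sum_{k:\,r_k>0}\frac{(n_k(c)-mr_k)^2}{r_k},\qquad
\Phi(r)=\frac{\E_{c\sim r^{\otimes m}}\,\sigma_r(c)}{\sqrt{2\pi n}}.
\]
If $r$ has $K$ nonzero entries, then $\E\sigma_r^2=m(K-1)$. Also, $\sigma_r(c)$ is the Euclidean norm of $\sum_j(\mathbf e_{c_j}/\sqrt{r_{c_j}}-\sqrt r)$, where $(\mathbf e_k)$ is the standard basis, so $\sigma_r(c)\le\sum_jr_{c_j}^{-1/2}$. Hence
\begin{equation}\label{eq:Phi}
\Phi(\hat p)\le\min\left\{\sqrt{\frac{m(T-1)}{2\pi n}},\ \frac{m}{\sqrt{2\pi}}\sum_k\sqrt{\frac{\hat p_k}{n}}\right\}.
\end{equation}
The second quantity is the constant
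\[
V_m=\tfrac14\sup\big(\E|X_1+\dots+X_m|\big)^2,
\]
where the $X_j$ are IID and finitely valued, with mean $0$ and variance $1$.

We need three deterministic lemmas, proved in Appendix~\ref{app:lemmas}. For $F\subseteq[K]^m$, let $\psi_F(k)=\sum_{j=1}^m\Pr_{c\sim q}(c\in F\mid c_j=k)$.

\begin{lemma}\label{lem:V}
We have $\Var_p(\psi_F)\le V_m$, and $V_m$ is the supremum of these variances over all $K$, $p$ and permutation-invariant $F$. Moreover, $m/(2e)\le V_m\le m/4$ and $V_2=27/64$.
\end{lemma}

\begin{lemma}\label{lem:lin}
If $r$ vanishes wherever $p$ does and $\Delta(k)=r_k/p_k-1$, then
\[
\Big|\TV(r^{\otimes m},q)-\tfrac12\E_{c\sim q}\big|\textstyle\sum_j\Delta(c_j)\big|\Big|\le2m\,h(p,r).
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
For probability vectors $p,r$ on $K$ points, $|\Phi(p)-\Phi(r)|\le2m\sqrt{K\,h(p,r)/n}$.
\end{lemma}

We also use the following published inequalities.

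\begin{proposition}\label{prop:tools}
Let $L>0$.
\begin{enumerate}
\item[(i)] (Bretagnolle--Huber--Carol \cite{VW}.) With probability at least $1-e^{-L}$, $\|\hat p-p\|_1^2\le(2K\ln2+2L)/n$.
\item[(ii)] (Agrawal \cite[Theorem I.3]{Ag}.) $\E\exp(\frac n2\mathrm{KL}(\hat p\|p))\le2^{K-1}$. Since $h\le\mathrm{KL}$, it follows that $h(p,\hat p)\le2(K+L)/n$ with probability at least $1-e^{-L}$.
\item[(iii)] (Klein--Rio \cite[Theorems 1.1(c), 1.2(c)]{KR}.) Let $W=\max_g\frac1n\sum_ig(Z_i)$, over finitely many centered functions with $|g|\le b$ and variance at most $V$. For either sign, with probability at least $1-e^{-L}$,
\[
\pm(W-\E W)\le\sqrt{2L(V+2b\,\E W)/n}+3bL/(2n).
\]
\item[(iv)] (Goldstein \cite[Theorem 1.1]{Go}, tested against $|\cdot|$.) If the $Y_i$ are IID and centered, with variance $\sigma^2$ and $|Y_i|\le b$, then $\big|\E|\frac1n\sum_iY_i|-\sigma\sqrt{2/(\pi n)}\big|\le b/n$.
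\end{enumerate}
\end{proposition}

Our first result has the same hypotheses as \eqref{eq:BH}.

\begin{theorem}\label{th:full}
Let $\mathcal A$ be $(K,\epsilon(\cdot))$-robust for the complete design, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For pairs, with $L=\ln(2/\delta)$,
\[
\gap\le\epsilon(\mathbf s)+B\left(\sqrt{\frac{K-1}{\pi n}}+\sqrt{\frac{27L}{32n}}+\frac{4K+6L}{n}\right).
\]
\item[(b)] For every $m$, with $L=\ln(4/\delta)$,
\[
\gap\le\epsilon(\mathbf s)+B\big(\Phi(\hat p)+\eta\big),\qquad
\eta=\sqrt{\frac{2V_mL}{n}}+\frac{70\,m(T+L)}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to bound $D$. We discard the cells of probability zero and fix a sign $\pm$. The theorem uses the sign $+$, and Section~\ref{nessec} will use the sign $-$.

\emph{Step 1: the linear part.} Let $\Delta(k)=\hat p_k/p_k-1$ and $W=\frac12\E_{c\sim q}|\sum_j\Delta(c_j)|$. For fixed $c$, the sum $\sum_j\Delta(c_j)$ is the average of the $n$ IID centered variables
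\[
Y_i=\sum_j\big(\one\{Z_i=c_j\}/p_{c_j}-1\big).
\]
Their variance is $\sigma_p(c)^2$. They are bounded in absolute value by $\sum_j1/p_{c_j}$, whose mean under $q$ is $mK$. Proposition~\ref{prop:tools}(iv) and the Cauchy--Schwarz inequality give, respectively,
\[
|\E W-\Phi(p)|\le\frac{mK}{2n},\qquad \E W\le\frac12\sqrt{\frac{mK}{n}}.
\]
Since $\sum_j\Delta(c_j)$ has mean zero under $q$,
\begin{equation}\label{eq:W}
W=\max_{F\subseteq[K]^m}\sum_{c\in F}q(c)\sum_j\Delta(c_j)=\max_F\sum_k(\hat p_k-p_k)\psi_F(k).
\end{equation}
We have $0\le\psi_F\le m$, so by Lemma~\ref{lem:V}, Proposition~\ref{prop:tools}(iii) applies with $b=m$ and $V=V_m$. Using $V_m\ge m/(2e)$,
\[
\sqrt{\frac{2L(V_m+2m\E W)}{n}}\le\sqrt{\frac{2L}{n}}\left(\sqrt{V_m}+\frac{m\E W}{\sqrt{V_m}}\right)\le\sqrt{\frac{2V_mL}{n}}+\frac{m\sqrt{eKL}}{n}.
\]
As $\sqrt{eKL}\le0.9(K+L)$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:step1}
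\pm(W-\Phi(p))\le\sqrt{\frac{2V_mL}{n}}+\frac{m(1.4K+2.4L)}{n}.
\end{equation}

\emph{Step 2: the nonlinear part.} For $m=2$, expanding $(1+\Delta(c_1))(1+\Delta(c_2))$ gives $|D-W|\le\frac12\|\hat p-p\|_1^2$. Part (a) follows from \eqref{eq:step1}, Proposition~\ref{prop:tools}(i), $V_2=27/64$ and $\Phi(p)\le\sqrt{(K-1)/(\pi n)}$.

For general $m$, we combine \eqref{eq:step1} with Lemma~\ref{lem:lin} and Proposition~\ref{prop:tools}(ii). With probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:step2}
\pm(D-\Phi(p))\le\sqrt{\frac{2V_mL}{n}}+\frac{7m(K+L)}{n}
\quad\text{and}\quad h(p,\hat p)\le\frac{2(K+L)}{n}.
\end{equation}

\emph{Step 3: removing $K$.} Let $H=\{k:p_k\ge1/n\}$, and let $\rho$ and $\hat\rho$ be the true and empirical mass outside $H$. Put $S=|H|+n\rho=\sum_k\min(1,np_k)$ and $y=m(S+1+L)/n$.

The binomial variable $n\hat\rho$ satisfies $\E e^{n\hat\rho}\le e^{2n\rho}$. Cell $k$ is occupied with probability at least $(1-1/e)\min(1,np_k)$, and the cell counts are negatively associated \cite{DR}. Therefore $\E e^{-T}\le\exp(-(1-1/e)^2S)\le e^{-S/3}$. By Markov's inequality, with probability at least $1-2e^{-L}$,
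\begin{equation}\label{eq:occ}
n\hat\rho\le2n\rho+L\quad\text{and}\quad S\le3(T+L).
\end{equation}

Merge all cells outside $H$, if any, into one of them, and mark the resulting objects with primes. Thus $K'\le S+1$. We work on the event where \eqref{eq:occ} holds and \eqref{eq:step2} holds for the merged partition. It has probability at least $1-4e^{-L}$. Three comparisons remain.
\begin{itemize}
\item Merging gives $D'\le D$. In $D=\sum_c(q(c)-\hat p^{\otimes m}(c))_+$, the terms with $c\in H^m$ also occur in $D'$, and the others sum to at most $m\rho$. So $|D-D'|\le y$.
\item Lemma~\ref{lem:lip} and \eqref{eq:step2} give $|\Phi(p')-\Phi(\hat p')|\le2\sqrt2\,y\le3y$.
\item The vectors $\hat p$ and $\hat p'$ are jointly supported on at most $|H|+1+n\hat\rho\le2ny/m$ cells, and $h(\hat p,\hat p')\le\|\hat p-\hat p'\|_1\le2\hat\rho\le4y/m$. Lemma~\ref{lem:lip} gives $|\Phi(\hat p')-\Phi(\hat p)|\le6y$.
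\end{itemize}
Adding these to the term $7y$ from \eqref{eq:step2} gives $17y$. By \eqref{eq:occ} and $T\ge1$, we have $y\le4m(T+L)/n$. With $L=\ln(4/\delta)$, we conclude that for either sign
\begin{equation}\label{eq:twosided}
\Pr\big(\pm(D-\Phi(\hat p))\le\eta\big)\ge1-\delta,
\end{equation}
which proves (b).
\end{proof}

\subsection{Generalization from a subset of the tuples}

We now consider an arbitrary design. For an $m$-element set $I\subseteq[n]$, let $w_I$ be the total weight of its $m!$ orderings. Tuples with a repeated index belong to no such set. For nonnegative weights $v=(v_I)$ on the $m$-element sets, write
\[
|v|=\sum_Iv_I,\qquad v(A)=\sum_{I\supseteq A}v_I,\qquad Q_R(v)=\sum_{\emptyset\ne A\subseteq[n]}R^{|A|}v(A)^2.
\]
The numbers $v(A)$ are the degrees and codegrees of a weighted hypergraph. We define
\[
\Psi_{K,\delta}(w)=\min_{0\le v_I\le w_I}\left\{1-|v|+\frac12\sqrt{Q_{K-1}(v)}+\sqrt{\frac{\ln(1/\delta)}{2}\sum_{i=1}^nv(\{i\})^2}\right\}.
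\]
This is a convex program. It discards part of the design, pays for the discarded weight, and measures how evenly the rest is spread.

\begin{theorem}\label{th:design}
If $\mathcal A$ is $(K,\epsilon(\cdot))$-robust for a design $w$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap\le\epsilon(\mathbf s)+B\,\Psi_{K,\delta}(w).
\]
\end{theorem}

\begin{proof}
We may assume that all $p_k$ are positive, since $\Psi$ is nondecreasing in $K$. Let $v$ attain the minimum. Put $v_t=w_tv_I/w_I$ if $t$ is an ordering of a set $I$ with $w_I>0$, and $v_t=0$ otherwise. Let $P_v(c)=\sum_tv_t\one\{Z_t=c\}$ and $U=\frac12\|P_v-|v|q\|_1$. The triangle inequality gives $D_w\le1-|v|+U$.

With $\varphi(z,k)=\one\{z=k\}/p_k-1$, expanding the product $\prod_j(1+\varphi(Z_{t_j},c_j))$ gives the Hoeffding decomposition
\[
\frac{P_v(c)}{q(c)}-|v|=\sum_{A\ne\emptyset}G_A,\qquad
G_A=\sum_{t\supseteq A}v_t\prod_{j:\,t_j\in A}\varphi(Z_{t_j},c_j).
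\]
Draw $c\sim q$ independently of the sample. The $G_A$ are orthogonal, because $\E\varphi(Z_i,k)=0$ for every $k$. In each product the factors are independent and have second moment $K-1$. Hence $\|G_A\|_2\le(K-1)^{|A|/2}v(A)$, and
\[
\E U=\tfrac12\E\Big|\sum_AG_A\Big|\le\tfrac12\sqrt{Q_{K-1}(v)}.
\]
Changing $Z_i$ changes $U$ by at most $v(\{i\})$. By McDiarmid's inequality, $U-\E U$ is at most the last term of $\Psi$ with probability at least $1-\delta$. We conclude with Lemma~\ref{lem:red}.
\end{proof}

Theorem~\ref{th:design} implies \eqref{eq:BH} for all values of the parameters. Let $x$ be the factor multiplying $B$ in \eqref{eq:BH}. Taking $v=0$ shows that $\Psi\le1$, which settles the case $x\ge1$. If $x<1$, then $K/n<0.181$, and taking $v_I=w_I$ gives
\[
\Psi\le\frac1n+\sqrt{\frac Kn+\frac{K^2}{2n^2}}+\sqrt{\frac{2\ln(1/\delta)}{n}}\le\frac32\sqrt{\frac Kn}+\sqrt{\frac{2\ln(1/\delta)}{n}}\le0.82\,x,
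\]
where the last step is the Cauchy--Schwarz inequality.

Constraints are sometimes selected after seeing the data, for example among nearest neighbors. Such a selection can bias $l_w$, but this effect is controlled by an observable quantity.

\begin{corollary}
Let $w$ depend arbitrarily on the sample, and suppose that \eqref{eq:rob} holds on its support for a fixed partition. With probability at least $1-\delta$,
\[
\gap\le\epsilon(\mathbf s)+B\big(\TV(P_w,\hat p^{\otimes m})+\Phi(\hat p)+\eta\big).
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:red} holds for each sample, and $D_w\le\TV(P_w,\hat p^{\otimes m})+D$. Apply \eqref{eq:twosided}.
\end{proof}

\section{Necessity of the Remainder Terms}\label{nessec}

We show here that robustness implies no better bounds, even for symmetric losses. Let $\bar w$ be the average of $w$ over the permutations of the $m$ coordinates. Note that $\bar w_I=w_I$, so $\Psi_{K,\delta}(\bar w)=\Psi_{K,\delta}(w)$.

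\begin{lemma}\label{lem:real}
For every design $w$, every $p$ on $[K]$ and every $\epsilon\in[0,B]$, there is a learning problem with cell probabilities $p$ and a symmetric loss, and a $(K,\epsilon)$-robust algorithm, such that $\gap=\epsilon+(B-\epsilon)D_{\bar w}$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on $[0,1]$, with a single label, and let the cells be intervals of lengths $p_k$. Take $l(f,z)=f(z)$ for symmetric similarities $f$ with values in $[0,B]$. The set $F=\{c:q(c)>P_{\bar w}(c)\}$ is permutation-invariant, so $q(F)-P_w(F)=D_{\bar w}$. The algorithm outputs
\[
f(z)=(B-\epsilon)\one\{\text{the cell tuple of $z$ is in }F\}+\epsilon\,\one\{\text{no $z_j$ occurs in a training tuple}\}.
\]
This function varies by at most $\epsilon$ on each product of cells. Its true loss is $(B-\epsilon)q(F)+\epsilon$, and its empirical loss is $(B-\epsilon)P_w(F)$.
\end{proof}

\begin{theorem}\label{th:fulllow}
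Consider the complete design.
\begin{enumerate}
\item[(a)] For every $p$ and $\epsilon\in[0,B]$, some $(K,\epsilon)$-robust algorithm, on a problem with cell probabilities $p$, satisfies $\gap\ge\epsilon+(B-\epsilon)(\Phi(\hat p)-\eta)$ with probability at least $1-\delta$.
\item[(b)] Fix $m$ and $a,b\ge0$. Suppose that for every $K$ and $\delta$ there is a sequence $\theta_n\to0$ such that all $(K,0)$-robust algorithms satisfy
\[
\gap\le B\big(a\sqrt K+b\sqrt{\ln(2/\delta)}+\theta_n\big)/\sqrt n
\]
with probability at least $1-\delta$. Then $a\ge\sqrt{m/(2\pi)}$ and $b\ge\sqrt{2V_m}$. These two values are attained simultaneously. For pairs, they are $1/\sqrt\pi$ and $\sqrt{27/32}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:real} and \eqref{eq:twosided}. In (b), attainment follows from \eqref{eq:step2} and Lemma~\ref{lem:red}. For necessity, note that by Lemma~\ref{lem:real} the assumed bound applies to $BD$ for every $p$.

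Let $p$ be uniform, with $K\ge m$. Then $\sigma_p(c)^2=K\sum_kn_k(c)^2-m^2\ge m(K-m)$. Take $\delta=1/4$, and apply \eqref{eq:step2} with the sign $-$ and $L=\ln8$. The two events have probability at least $3/4$, so they intersect. Letting $n\to\infty$ gives
\[
a\sqrt K+(b+\sqrt{2V_m})\sqrt{\ln8}\ge\sqrt{m(K-m)/(2\pi)}.
\]
Letting $K\to\infty$ gives the bound on $a$.

Next, fix $K$, $p$ and $F$. By \eqref{eq:W} and Lemma~\ref{lem:lin},
\[
D\ge\sum_k(\hat p_k-p_k)\psi_F(k)-2m\,h(p,\hat p),
\]
and $\sqrt n\,h(p,\hat p)\to0$ in probability. The central limit theorem yields $a\sqrt K+b\sqrt{\ln(2/\delta)}\ge z_\delta\sqrt{\Var_p\psi_F}$, where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. As $\delta\to0$, we have $z_\delta\sim\sqrt{2\ln(1/\delta)}$, so $b^2\ge2\Var_p\psi_F$. Lemma~\ref{lem:V} completes the proof.
\end{proof}

The main result of this section is that Theorem~\ref{th:design} is tight for each individual design. Below, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $m$.

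\begin{theorem}\label{th:designlow}
For every $m$ there is $\kappa_m>0$ with the following property. For all $n$, all designs $w$ on $[n]^m$, $K\ge2$, $0<\delta\le1/6$ and $\epsilon\in[0,B]$, there is a learning problem with a symmetric loss and a $(K,\epsilon)$-robust algorithm such that
\[
\Pr\big(\gap\ge\epsilon+\kappa_m(B-\epsilon)\Psi_{K,\delta}(w)\big)>\delta.
\]
\end{theorem}

The difficulty is that a large variance of $P_w(c)$ may come from rare events, so it does not force a large typical deviation. The next lemma, proved in Appendix~\ref{app:poly}, shows that discarding weight accounts for this phenomenon entirely.

\begin{lemma}\label{lem:poly}
Let $R\ge2$, and let $\xi_1,\dots,\xi_n$ be IID Bernoulli variables with mean $1/R$. For nonnegative weights $u$ on the $m$-element sets, put
\[
X_u=R^m\sum_Iu_I\prod_{i\in I}\xi_i,\qquad J_R(u)=\min_{0\le v\le u}\Big\{|u|-|v|+\sqrt{Q_R(v)}\Big\}.
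\]
If $X-X_u$ is a nondecreasing function of $(\xi_1,\dots,\xi_n)$, then $\E|X-\E X|\gtrsim J_R(u)$.
\end{lemma}

We also use a theorem of Montgomery-Smith \cite{MS}. For $0\ne d\in\mathbb R^n$, let $\Gamma(x)=\min\{\|d'\|_1+x\|d''\|_2:d=d'+d''\}$. There is a universal $\alpha\ge1$ such that, for IID uniform signs $\zeta_i$ and all $x>0$,
\begin{equation}\label{eq:MS}
\Pr\Big(\sum_id_i\zeta_i>\Gamma(x)/\alpha\Big)\ge e^{-\alpha x^2}/\alpha.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:designlow}]
Let $p$ be uniform on $K_0=2\lfloor K/2\rfloor\ge K-1$ cells. By Lemma~\ref{lem:real}, we may assume $w=\bar w$ and study $D_w$. Let $x^*$ be the least $x$ with $\Pr(D_w>x)\le\delta$. It suffices to show that $x^*>0$ and $x^*\gtrsim\Psi_{K,\delta}(w)$, since then $\Pr(D_w>x^*/2)>\delta$. We write $J_R(w)$ for $J_R((w_I)_I)$, and $w_0=1-\sum_Iw_I$ for the weight of the tuples with a repeated index.

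\emph{Step 1: the mean.} We claim that
\begin{equation}\label{eq:mean}
\E D_w\gtrsim w_0+J_{K_0}(w).
\end{equation}
Write $X(c)=P_w(c)/q(c)$, so that $\E D_w=\frac12\sum_cq(c)\,\E|X(c)-1|$.

Suppose first that $K_0<2m$. Take $c=(1,\dots,1)$, for which $q(c)\ge(2m)^{-m}$, and put $\xi_i=\one\{Z_i=1\}$ and $R=K_0$. Then $X(c)$ equals $X_u$, with $u_I=w_I$, plus the contribution of the tuples with a repeated index. That contribution is nondecreasing in $\xi$ and has mean at least $2w_0$. Thus $\E|X(c)-1|\ge\E X(c)-1\ge w_0$. Also, Lemma~\ref{lem:poly} gives $2\E|X(c)-1|\ge\E|X(c)-\E X(c)|\gtrsim J_{K_0}(w)$. This proves \eqref{eq:mean} in this case.

Suppose now that $K_0\ge2m$. The tuples $c$ with distinct entries have total $q$-mass at least $2^{-m}$. Fix one of them. Tuples $t$ with a repeated index do not contribute to $X(c)$, so $\E X(c)=1-w_0$ and $\E|X(c)-1|\ge w_0$.

To obtain the second term, we generate the $Z_i$ in two stages. Draw independent uniform roles $r_i\in[m]$ and independent Bernoulli variables $\xi_i$ with mean $1/R$, where $R=K_0/m\ge2$. Set $Z_i=c_{r_i}$ if $\xi_i=1$, and otherwise draw $Z_i$ uniformly from the other $K_0-m$ cells. Each ordering of $I$ has weight $w_I/m!$, so $X(c)=X_{u^r}$ with
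\[
u^r_I=\frac{m^m}{m!}\,w_I\,\one\{r\text{ is injective on }I\},\qquad \E u^r_I=w_I.
\]
The function $J_R$ is convex, being a partial minimum of a jointly convex function over a convex set. Applying Lemma~\ref{lem:poly} conditionally on $r$, and then Jensen's inequality,
\[
2\E|X(c)-1|\ge\E\big|X(c)-\E[X(c)\mid r]\big|\gtrsim\E J_R(u^r)\ge J_R(w)\ge m^{-m/2}J_{K_0}(w).
\]
Summing over $c$ proves \eqref{eq:mean}.

\emph{Step 2: from the mean to the quantile.} Let $d_i=\sum_tw_t\,|\{j:t_j=i\}|$. The variables $\zeta_i=(-1)^{Z_i}$ are IID uniform signs. Testing $P_w-q$ against $c\mapsto\frac1m\sum_j(-1)^{c_j}$ gives
\begin{equation}\label{eq:rad}
D_w\ge\frac1{2m}\Big|\sum_id_i\zeta_i\Big|.
\end{equation}
This sum has fourth moment at most $3\|d\|_2^4$. By the Paley--Zygmund inequality, its absolute value exceeds $\|d\|_2/2$ with probability at least $3/16>\delta$. Hence $x^*\ge\|d\|_2/(4m)>0$.

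Changing $Z_i$ changes $D_w$ by at most $d_i$, so $\Var D_w\le\|d\|_2^2$ by the Efron--Stein inequality. Chebyshev's inequality then gives $x^*\ge\E D_w-2\|d\|_2$. Therefore $(1+8m)x^*\ge\E D_w$, and \eqref{eq:mean} gives $x^*\gtrsim w_0+J_{K_0}(w)$.

\emph{Step 3: the confidence term.} Let $\ell=\ln(1/\delta)$. If $\ell\le2\ln\alpha$, then $\Gamma(\sqrt\ell)\le\sqrt{2\ln\alpha}\,\|d\|_2$. Otherwise, take $x^2=\ell/(2\alpha)$ in \eqref{eq:MS}. The probability there exceeds $\delta$, so \eqref{eq:rad} gives $x^*\ge\Gamma(x)/(2m\alpha)$, and $\Gamma(x)\ge\Gamma(\sqrt\ell)/\sqrt{2\alpha}$. In both cases, $x^*\gtrsim\Gamma(\sqrt\ell)$.

\emph{Step 4: a common choice of weights.} Let $v'$ attain $J_{K_0}(w)$, and let $d=d'+d''$ attain $\Gamma(\sqrt\ell)$. By clipping, we may assume $0\le d''\le d$. Put $v_I=v'_I\prod_{i\in I}(d''_i/d_i)$, with $0/0=1$. Since $v'(\{i\})\le d_i$, we have $v(\{i\})\le d''_i$ and
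\[
|v'|-|v|\le\sum_iv'(\{i\})\,(1-d''_i/d_i)\le\|d'\|_1.
\]
Also $Q_{K-1}(v)\le Q_{K_0}(v')$. Using $v$ in the definition of $\Psi$ gives
\[
\Psi_{K,\delta}(w)\le w_0+J_{K_0}(w)+\Gamma(\sqrt\ell).
\]
By Steps 2 and 3, $x^*\gtrsim\Psi_{K,\delta}(w)$.
\end{proof}

\section{Examples of Algorithms and Designs}\label{exsec}

We first check that the regularized algorithms of \cite{BH} remain robust for every design. The argument is theirs.

\begin{example}[Mahalanobis distances]
Let the examples be $(x,y)\in X\times Y$, with $\|x\|_2\le R$ and $Y$ finite. Let $y_{ij}=1$ if $y_i=y_j$ and $-1$ otherwise. Consider
\[
\min_{\mathbf M\succeq0}\ \lambda\|\mathbf M\|+\sum_{i,j}w_{(i,j)}\,g\big(y_{ij}[1-(x_i-x_j)^T\mathbf M(x_i-x_j)]\big),
\]
where $g\ge0$ is $U$-Lipschitz and $\|\cdot\|$ is the Frobenius, $\ell_1$, $\ell_{2,1}$ or trace norm. Put $g_0=\max\{g(1),g(-1)\}$. If $X$ can be cut into $K_\gamma$ sets of diameter at most $\gamma$, this algorithm is $(|Y|K_\gamma,\,8UR\gamma g_0/\lambda)$-robust.
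\end{example}
\begin{proof}
Comparison with $\mathbf M=0$ gives $\|\mathbf M^*\|_{\mathcal F}\le\|\mathbf M^*\|\le g_0/\lambda$. Two pairs in the same cells have difference vectors of norm at most $2R$, at distance at most $2\gamma$ from each other. Their quadratic forms thus differ by at most $8R\gamma\|\mathbf M^*\|_{\mathcal F}$.
\end{proof}

We now evaluate $\Psi$, with $K\ge2$ and $\ell=\ln(1/\delta)$. Suppose that at most $N_j$ sets of size $j$ lie inside some $I$ with $w_I>0$. Since $\sum_{|A|=j}v(A)=\binom mj|v|$, every feasible $v$ satisfies
\begin{equation}\label{eq:CS}
\sum_{|A|=j}v(A)^2\ge\binom mj^2\frac{|v|^2}{N_j}.
\end{equation}
This bounds the objective from below by an affine function of $|v|$. If $w_0=0$ and $v=w$ gives equality in \eqref{eq:CS} for all $j$, the minimum is therefore attained at $v=0$ or $v=w$. This proves the formulas in the next two examples.

\begin{example}[A budget of $N$ pairs]
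For uniform weights on a regular graph with $n$ vertices and $N$ edges,
\[
\Psi_{K,\delta}=\min\left\{1,\ \sqrt{\frac{K-1}{n}+\frac{(K-1)^2}{4N}}+\sqrt{\frac{2\ell}{n}}\right\}.
\]
By \eqref{eq:CS}, no design with $N$ pairs has a smaller value. Hence, for fixed $\delta\le1/6$ and $K=o(n)$, order $nK$ pairs are necessary and sufficient to guarantee the rate $\sqrt{K/n}$. The bound \eqref{eq:BH} uses $n^2$ pairs.
\end{example}

\begin{example}[Mini-batches]
Split the sample into fixed batches of size $b\ge m$, and give equal weight to all tuples of distinct examples within a batch. Here $N_j=\frac nb\binom bj\asymp nb^{j-1}$, so
\[
\Psi_{K,\delta}\asymp\min\left\{1,\ \sqrt{\frac{K+\ell}{n}}+\sqrt{\frac{K^m}{nb^{m-1}}}\right\}.
\]
For pairs and triplets alike, the guarantee stops improving once the batch size reaches order $K$.
\end{example}

\begin{example}[A hub]
Let $w=(1-\theta)w'+\theta w''$, where $w''$ pairs one example with all the others. Discarding $w''$ gives $\Psi_{K,\delta}(w)\le\theta+\Psi_{K,\delta}(w')$. Keeping all the weight costs at least $\theta\sqrt{K-1}/2$. The minimization over $v$ can thus gain an unbounded factor, and Theorem~\ref{th:designlow} would be false without it.
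\end{example}

\section{Discussion}\label{disc}

For all pairs, Theorem~\ref{th:full} lowers the coefficient of $\sqrt{K/n}$ in \eqref{eq:BH} from about $2.35$ to $0.56$, and that of $\sqrt{\ln(1/\delta)/n}$ from about $2.83$ to $0.92$. Unlike the bound of \cite{KDLH}, part (b) has no factor $\ln K$, and the confidence level does not multiply $T$. By \eqref{eq:Phi}, its leading term is smaller than that of \eqref{eq:CKW} by a factor of at least $\sqrt{2\pi}$ on every sample, and at least $\sqrt{2\pi m}$ when the occupied cells have equal counts. Its confidence term is also smaller. The constant $70$ has not been optimized, so \eqref{eq:CKW} can still be numerically smaller on small samples.

The proof of Lemma~\ref{lem:red} only involves the learned metric, so $B$ may be replaced by its largest loss, as in \cite{KDLH}. The refinements in \cite{KDLH,TPV} that use the loss on each cell rely on information beyond robustness, and are complementary to our results.

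Several ingredients have precedents. For $m=1$, the constant $1/\sqrt{2\pi}$ is that of Kamath et al.\ \cite{KOPS}. The order $\sqrt m$, without the sharp constants, can also be deduced by tensorizing Hellinger bounds such as those of \cite{Ag,Mo}. The effective support size $S$ and the threshold $1/n$ are standard, and are used for instance in \cite{Mo}. Li and Prokhorov \cite{LP} study the extremal problem defining $V_m$ and state that two-point laws are extremal. We do not rely on this.

For incomplete designs, Maurer \cite{Ma} gives concentration bounds for a single kernel. Cl\'emen\c con et al.\ \cite{CCB} give uniform bounds for randomly sampled tuples in terms of the VC dimension. The pair losses that are constant on products of cells have VC dimension of order $K^2$, so that route gives $K/\sqrt n$ where Theorem~\ref{th:design} can give $\sqrt{K/n}$. Lemma~\ref{lem:poly} is related to the moment estimates for U-statistics in \cite{GLZ,Rz}. Its proof borrows the contrast between spread weights and small covers from the theory of thresholds \cite{Ta}, and the random roles in Theorem~\ref{th:designlow} are a standard decoupling device. We know of no earlier robustness bound that is tight for every design.

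Our lower bounds describe what follows from robustness alone. A particular algorithm, such as Mahalanobis learning, may admit better guarantees that use its parametric form.

\section{Conclusion}\label{conclu}

We determined the generalization guarantee that robustness provides in metric learning. For every fixed set of constraints, it is given by the convex program $\Psi$, up to a factor depending on the tuple size. For the complete set of pairs, its leading constants are $1/\sqrt\pi$ and $\sqrt{27/32}$. Two natural questions remain: the exact constants for sparse designs, and the best dependence of $\kappa_m$ on $m$.

\appendix

\section{Proofs of Lemmas~\ref{lem:V}, \ref{lem:lin} and~\ref{lem:lip}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Let $X:[K]\to\mathbb R$ have mean $0$ and variance $1$ under $p$, and put $\Sigma(c)=\sum_jX(c_j)$. Then
\[
\E_p[X\psi_F]=\E_q[\one_F\Sigma]\le\tfrac12\E_q|\Sigma|,
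\]
with equality for the permutation-invariant set $F=\{\Sigma>0\}$. The maximum of the left side over $X$ is $\sqrt{\Var_p\psi_F}$. This proves the first two claims. The bound $V_m\le m/4$ is the Cauchy--Schwarz inequality.

For $K=2$, $p_1=1-\frac1{2m}$ and $F=\{(1,\dots,1)\}$, we find
\[
\Var_p\psi_F=m^2p_1^{2m-1}(1-p_1)=\frac m2\Big(1-\frac1{2m}\Big)^{2m-1}\ge\frac m{2e}.
\]
For $m=2$, this variance equals $27/64$.

For the reverse inequality, we use the theorem that the degree sequence of any graph on $N$ vertices has variance at most $\frac{27}{256}N^2+O(N)$ \cite{Be,CY}. Given $p$ and a symmetric $F\subseteq[K]^2$, split $N$ vertices into classes of sizes $p_kN+O(1)$. Join two distinct vertices when their classes form a pair in $F$. A vertex of class $k$ has degree $N\psi_F(k)/2+O(K)$. Letting $N\to\infty$ gives $\Var_p\psi_F\le27/64$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
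Write $h=h(p,r)$, draw $c\sim q$, and put $g_j=\sqrt{r_{c_j}/p_{c_j}}-1$ and $G=\prod_j(1+g_j)-1$. Then $\E g_j^2=h$ and $\E g_j=-h/2$. With $a=1-h/2\in[0,1]$, independence gives
\[
\E G^2=2(1-a^m)\le mh,\qquad \E[Gg_j]=\tfrac h2(1+a^{m-1}),
\]
and $\E(\sum_jg_j)^2=mh+m(m-1)h^2/4$. Therefore
\[
\E\Big(G-\sum_jg_j\Big)^2\le mh(1-a^{m-1})+\frac{m(m-1)h^2}{4}\le m^2h^2.
\]
Since $r^{\otimes m}(c)/q(c)=(1+G)^2$ and $\Delta(c_j)=2g_j+g_j^2$,
\[
\frac{r^{\otimes m}(c)}{q(c)}-1-\sum_j\Delta(c_j)=2\Big(G-\sum_jg_j\Big)+G^2-\sum_jg_j^2.
\]
The right side has $L^1(q)$ norm at most $4mh$. Dividing by $2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $h=h(p,r)$ and $\omega=\min(q,r^{\otimes m})$. On the support of $\omega$, the representation of $\sigma$ as a Euclidean norm gives
\[
\sigma_p(c)\le\sigma_r(c)+m\sqrt h+\sum_j\big|p_{c_j}^{-1/2}-r_{c_j}^{-1/2}\big|.
\]
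Each marginal of $\omega$ is at most $\min(p_k,r_k)\le\sqrt{p_kr_k}$. The last sum therefore has $\omega$-integral at most $m\sum_k|\sqrt{p_k}-\sqrt{r_k}|\le m\sqrt{Kh}$. Thus
\[
\sum_c\omega\,\sigma_p\le\E_{r^{\otimes m}}\sigma_r+2m\sqrt{Kh}.
\]
Next, $q-\omega\le2\sqrt q\,|\sqrt q-\sqrt{r^{\otimes m}}|$ pointwise, and $h(q,r^{\otimes m})=2-2(1-h/2)^m\le mh$. By the Cauchy--Schwarz inequality,
\[
\sum_c(q-\omega)\sigma_p\le2\sqrt{mh\,\E_q\sigma_p^2}\le2m\sqrt{Kh}.
\]
Adding the two estimates gives $\Phi(p)-\Phi(r)\le4m\sqrt{Kh/(2\pi n)}\le2m\sqrt{Kh/n}$. The roles of $p$ and $r$ can be exchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
Write $M(u)=\E|X_u-|u||$, and note that $\E X_u=|u|$.

\emph{Step 1: monotonicity.} Let $G$ and $G'$ be nondecreasing functions of $\xi$. The function $g=\operatorname{sign}(G-\E G)$ is nondecreasing, so $\mathrm{Cov}(g,G')\ge0$ by Harris's inequality. Hence
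\[
\E|G+G'-\E(G+G')|\ge\mathrm{Cov}(g,G+G')\ge\mathrm{Cov}(g,G)=\E|G-\E G|.
\]
It follows that $\E|X-\E X|\ge M(u)$, and that $M(v)\le M(u)$ whenever $0\le v\le u$.

\emph{Step 2: spread weights.} Call $v$ \emph{$\tau$-spread} if $R^{|A|}v(A)\le\tau$ for all $A\ne\emptyset$. We show that there is $\beta>0$, depending only on $m$, such that
\begin{equation}\label{eq:spread}
v\text{ is $\tau$-spread and }Q_R(v)\ge\tau^2/4\quad\Longrightarrow\quad M(v)\ge\beta\tau.
\end{equation}
Scaling $v$ down, we may assume that $Q:=Q_R(v)=\tau^2/4$. Put $G=X_v-|v|$. Expanding in the centered variables $R\xi_i-1$ gives
\[
\E G^2=Q_{R-1}(v)\ge2^{-m}Q.
\]

To bound the fourth moment, let $Y_I=R^m\prod_{i\in I}\xi_i$, so that
\[
\E G^4=\sum_{I_1,\dots,I_4}v_{I_1}\cdots v_{I_4}\ \E\prod_{a=1}^4(Y_{I_a}-1).
\]
A term vanishes if one of the four sets is disjoint from all the others. In general,
\[
\E\prod_{a=1}^4Y_{I_a}=\prod_{a=2}^4R^{|I_a\cap(I_1\cup\dots\cup I_{a-1})|},
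\]
and omitting factors on the left cannot increase this expectation. So $|\E\prod_a(Y_{I_a}-1)|\le16\,\E\prod_aY_{I_a}$. We also have
\[
\sum_{I\cap I'\ne\emptyset}v_Iv_{I'}R^{|I\cap I'|}\le Q,
\]
and, for every set $U$ with $|U|\le3m$,
\[
\sum_{I:\,I\cap U\ne\emptyset}v_IR^{|I\cap U|}\le\sum_{\emptyset\ne A\subseteq U}R^{|A|}v(A)\le8^m\tau.
\]
In a nonzero term, the intersection graph of the four sets either consists of two disjoint edges or is connected. The first case contributes at most $16\cdot3Q^2$. In the second case, one of the $24$ orderings makes each set after the first meet the union of its predecessors. Summing over the last set, then the third, then the first two, this case contributes at most $16\cdot24\,(8^m\tau)^2Q$. Hence $\tau^4\gtrsim\E G^4$. H\"older's inequality $\E|G|\ge(\E G^2)^{3/2}/(\E G^4)^{1/2}$ now proves \eqref{eq:spread}.

\emph{Step 3: a maximal spread part.} We may assume $u\ne0$, so that $M(u)>0$. Put $\tau=2M(u)/\beta$, and choose $v$ maximizing $|v|$ among the $\tau$-spread weights with $0\le v\le u$. By Step 1, $M(v)\le M(u)<\beta\tau$. By \eqref{eq:spread}, this forces $Q_R(v)<\tau^2/4$.

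Call a nonempty set $A$ \emph{saturated} if $R^{|A|}v(A)=\tau$. By maximality, every $I$ with $v_I<u_I$ contains a saturated set. Therefore $X_{u-v}$ vanishes unless $\xi$ equals $1$ on some saturated set, and
\[
\Pr(X_{u-v}\ne0)\le\sum_{A\text{ saturated}}R^{-|A|}=\sum_{A\text{ saturated}}\frac{R^{|A|}v(A)^2}{\tau^2}\le\frac14.
\]
Using Step 1 again, $M(u)\ge M(u-v)\ge\frac34(|u|-|v|)$. We conclude that
\[
J_R(u)\le|u|-|v|+\sqrt{Q_R(v)}\le\Big(\frac43+\frac1\beta\Big)M(u).\qedhere
\]
\end{proof}

\end{document}
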